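\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A Short Proof of Coherence-Based Recovery Conditions for Orthogonal Least Squares-Type Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu \emph{et al.} state that the exact recovery condition (ERC) of orthogonal least squares (OLS) and multiple OLS (MOLS) holds whenever the sparsity $K$ is below a cubic-root threshold $C(\mu)\approx 2/(3\mu)$, where $\mu$ is the matrix coherence. Their proof uses an estimate for Gaussian matrices that the statement omits. Read as a claim about all matrices, the theorem is false, and we give a counterexample. We then prove it with the full threshold, both for every matrix obeying that estimate and for Gaussian matrices with probability tending to one. The proof rests on one short calculation: the ERC holds in every iteration if $K\mu$ is smaller than the least eigenvalue of the Gram matrix of the support. In the Gaussian case, the constant $2/3$ can be replaced by any constant below $1$. The version for block OLS (BOLS) is also proved.
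\end{abstract}

\begin{IEEEkeywords}
Block sparsity, compressed sensing, exact recovery condition, mutual incoherence, orthogonal least squares.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing (CS) \cite{donoho} asks for a $K$-sparse vector $\xx\in\mathbb{R}^N$ given $M<N$ measurements $\yy=\D\xx$. Greedy methods build the support of $\xx$ step by step. Among them, orthogonal least squares (OLS) \cite{chen} adds the column that lowers the residual most. Multiple OLS (MOLS) \cite{wangli} adds several columns at a time, and block OLS (BOLS) adds a whole block.

Guarantees for these methods use either the restricted isometry property (RIP) \cite{wangli,wen} or the mutual incoherence property (MIP), which involves only the coherence $\mu$ of $\D$. Tropp \cite{tropp} introduced an exact recovery condition (ERC) for orthogonal matching pursuit and derived it from $\mu<1/(2K-1)$. Soussen \emph{et al.} \cite{soussen} transferred the ERC to OLS through a recursion between iterations and a monotonicity lemma. Herzet \emph{et al.} \cite{herzet} analyzed OLS through the coherence of the projected dictionary. By the example of Cai, Wang and Xu \cite{cai}, the bound $1/(2K-1)$ cannot be improved in the worst case.

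The main theorem of Lu \emph{et al.} \cite[Thm.~2]{lu} nevertheless gives the larger threshold $C(\mu)\approx 2/(3\mu)$, and \cite[Thm.~4]{lu} extends it to blocks. The derivation combines a bound on the OLS normalization factor, two Neumann series, a central limit approximation, a chi-square tail bound and Cardano's formula. The probabilistic steps concern Gaussian matrices with $K$ fixed and $M\to\infty$, and \cite{joint} later describes the results as resting on probability assumptions. Subsequent work refines the bound on the normalization factor and the resulting threshold \cite{blind}.

We show that the normalization factor needs no fine estimate. With $n$ correct atoms left, the crude lower bound $\sqrt{n/K}$ suffices, because the numerator of the ERC shrinks at least as fast. Our contributions are as follows.

\begin{enumerate}
\item We prove directly that $K\mu<\lambda$ implies the ERC and a correct selection in every iteration, where $\lambda$ is the least eigenvalue of the Gram matrix of the support.
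\item We deduce \cite[Thm.~2]{lu} with its full threshold, both under the estimate used in its proof and for Gaussian matrices. The only probabilistic tool is Markov's inequality. We also show that the theorem is false without an added hypothesis, so its unqualified wording cannot be proved.
\item For Gaussian matrices we raise the constant $2/3$ to $1-\eta$ and let $K$ grow with $M$. We also prove the block theorem under the hypotheses used in \cite{lu}.
\end{enumerate}

Section~II fixes the notation and recalls the claim of \cite{lu}. Section~III states the recovery conditions, and Section~IV concludes. The proof of the main theorem, Theorem~\ref{thm:main}, is contained in Appendices~\ref{app:core} and~\ref{app:main} and uses no result of the papers above.

\section{Preliminaries}

\subsection{Notations}

The columns $\D_i$ of $\D\in\mathbb{R}^{M\times N}$ have unit norm, and $N>M$. For an index set $W$, the submatrix with those columns is $\D_W$. The projection onto their span is $\Pj_W$, and $\Pj_W^\perp=\I-\Pj_W$. We write $\dag$ for the pseudoinverse, $\rho(\cdot)$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{1,1}$ for the largest absolute column sum.

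\subsection{Compressed sensing and sparse signal models}

Let $\yy=\D\xx$, where $\xx$ has support $\Omega$ and $|\Omega|=K$. Put $\Q_0=\D_\Omega$, let $\overline{\Q}_0$ consist of the other columns, and set
\begin{equation}
\A=\Q_0^T\Q_0-\I,\qquad \lambda=\lambda_{\min}(\Q_0^T\Q_0).
\end{equation}
Then $1-\rho(\A)\le\lambda\le1$. Since $\A$ is symmetric, $\rho(\A)\le\|\A\|_{1,1}$.

We call $\D$ \emph{Gaussian} if it is obtained by normalizing the columns of a matrix with independent $\mathcal{N}(0,1/M)$ entries. The columns are then independent and uniform on the unit sphere. In probabilistic statements, $\Omega$ is fixed independently of $\D$.

\subsection{OLS-type algorithms}

Given the selected set $S$ and the residual $\rr=\Pj_S^\perp\yy$, adding an index $j\notin S$ lowers $\|\rr\|_2^2$ by the square of its \emph{score}
\begin{equation}\label{eq:score}
\frac{|\langle\D_j,\rr\rangle|}{\|\Pj_S^\perp\D_j\|_2}.
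\end{equation}
OLS adds an index of highest score, and MOLS adds the $L$ indices of highest score. BOLS adds the block of columns that lowers $\|\rr\|_2^2$ most. All three start from $S=\emptyset$ and estimate $\xx$ by least squares on $S$.

\begin{definition}
The coherence of $\D$ is $\mu=\max_{i\ne j}|\langle\D_i,\D_j\rangle|$.
\end{definition}

\begin{definition}
For $S\subsetneq\Omega$, put $U=\Omega\setminus S$. Let $\R_U$ and $\overline{\R}_0$ be the diagonal matrices with entries $1/\|\Pj_S^\perp\D_i\|_2$ for $i\in U$ and $i\notin\Omega$, respectively. The ERC of \cite{lu} is
\begin{equation}\label{eq:erc}
E_S:=\|(\D_U\R_U)^\dag(\overline{\Q}_0\overline{\R}_0)\|_{1,1}<1.
\end{equation}
\end{definition}

The claim of \cite[Thm.~2]{lu} is that $K<C(\mu)$ implies \eqref{eq:erc}. Here $C(\mu)$ is Cardano's expression for the real root of
\begin{align}
F(t)={}&(3-\mu)\mu^3t^3-(8+6\mu-\mu^2)\mu^2t^2\nonumber\\
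&+(7+14\mu+3\mu^2)\mu t-(1+\mu)^2(2+\mu),\label{eq:cubic}
\end{align}
which is twice the cubic of \cite{lu}. If there are several real roots, we take the smallest, because \cite{lu} uses $K<C(\mu)$ to obtain $F(K)<0$. Expanding the products confirms that
\begin{align}
F(t)={}&(1+\mu-t\mu)^2\big((3t-1)\mu-2\big)\nonumber\\
&+t\mu^2(2-t\mu)(1-\mu+t\mu).\label{eq:factored}
\end{align}

\section{Exact Recovery Conditions}

\subsection{ERCs for OLS and MOLS algorithms}

We begin with a standard least squares estimate and the deterministic result that follows from it.

\begin{lemma}\label{lem:ls}
If $j\notin W$ and $\lambda_{\min}(\D_W^T\D_W)\ge\kappa>0$, then
\begin{equation}
\|\D_W^\dag\D_j\|_2\le\frac{\sqrt{|W|}\,\mu}{\kappa},\qquad
\|\Pj_W\D_j\|_2^2\le\frac{|W|\mu^2}{\kappa}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\G=\D_W^T\D_W$ and $\bb=\D_W^T\D_j$. The left-hand sides are $\|\G^{-1}\bb\|_2$ and $\bb^T\G^{-1}\bb$, and $\|\bb\|_2^2\le|W|\mu^2$.
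\end{IEEEproof}

\begin{theorem}\label{thm:core}
Suppose that $K\mu<\lambda$. Then, for every $S\subsetneq\Omega$,
\begin{enumerate}
\item[(i)] $E_S\le K\mu/\lambda<1$;
\item[(ii)] from the selected set $S$, OLS picks a correct atom and MOLS picks at least one correct atom.
\end{enumerate}
In particular, OLS recovers every signal with support $\Omega$ in $K$ iterations.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:core}.
\end{IEEEproof}

\begin{remark}
For $S=\emptyset$, part (i) is a familiar estimate. Lemma~\ref{lem:ls} and the passage to the ERC through the $\ell_2$-norm are close to \cite[Props.~1 and~2]{herzet}, and the Cauchy--Schwarz step in (ii) is common in RIP analyses \cite{wangli,wen}. The simplification lies in \eqref{eq:denominator} below, which handles all iterations with no loss in the constant. Since $\lambda\ge1-(K-1)\mu$, we also recover the OLS guarantee $\mu<1/(2K-1)$ without the recursion of \cite{soussen}.

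We prove (ii) directly because the passage from \eqref{eq:erc} to a correct selection in \cite[App.~A]{lu} places $\rr$ in the span of $\D_U$. In general, $\rr$ lies only in the span of $\Pj_S^\perp\D_U$.
\end{remark}

The proof in \cite[App.~D]{lu} invokes a lemma on Gaussian matrices to assert that
\begin{equation}\label{eq:hidden}
\|\A\|_{1,1}\le\frac{(K-\T)\mu}{2},
\end{equation}
where $\T\ge1$ is its upper bound on $\|\Pj_S^\perp\D_i\|_2^{-2}$. Our main theorem covers every matrix that satisfies \eqref{eq:hidden}, as well as the Gaussian model behind it.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Suppose that $K<C(\mu)$ and
\begin{equation}\label{eq:weak}
\rho(\A)\le\max\Big\{\frac{(K-1)\mu}{2},\,\frac15\Big\},
\end{equation}
as is the case under \eqref{eq:hidden}. Then $K\mu<\lambda$, so the ERC \eqref{eq:erc} holds in every iteration, together with the other conclusions of Theorem~\ref{thm:core}.
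\item[(b)] If $\D$ is Gaussian, then with probability at least $1-25K(K-1)/M$, the condition $K<C(\mu)$ implies all these conclusions.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

For fixed $K$ and $M\to\infty$, which is the regime of \cite[Rem.~1]{lu}, the probability in (b) tends to one. The next result shows that some hypothesis beyond $K<C(\mu)$ is necessary, however small $\mu$ is. It uses the simplex construction of \cite{cai,herzet}.

\begin{proposition}\label{prop:false}
For every $K\ge10$, there is a matrix with $\mu=1/(2K-2)$ such that every real root of $F$ exceeds $K$, yet $E_\emptyset=K/(K-1)>1$. For this matrix, OLS picks a wrong atom in its first iteration on some $K$-sparse signal.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:false}.
\end{IEEEproof}

For Gaussian matrices, on the other hand, neither the constant $2/3$ nor the restriction to fixed $K$ is needed.

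\begin{theorem}\label{thm:uniform}
Let $\D$ be Gaussian and fix $\eta\in(0,1)$. Then
\begin{equation}\label{eq:uniform}
{\rm P}\{\lambda\le K\mu\le1-\eta\}\longrightarrow0\qquad(M\to\infty),
\end{equation}
uniformly in $N>M$, $K$ and $\Omega$. Thus, with probability tending to one, $K\le(1-\eta)/\mu$ implies the conclusions of Theorem~\ref{thm:core}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:uniform}.
\end{IEEEproof}

\begin{remark}
For $K\ge2$, Appendix~\ref{app:main} shows that $K<C(\mu)$ forces $K\mu<4/5$. Taking $\eta=1/5$, the probability in Theorem~\ref{thm:main}(b) therefore tends to one uniformly in $K$ and $N$. These results concern a coherence test for all signals on a given support. For a single fixed signal, Gaussian matrices are known to allow much larger $K$ \cite{gilbert,hashemi}.
\end{remark}

\subsection{ERCs for BOLS algorithm}

Now split $\D$ into blocks $\D[j]$ of $d$ columns. Let $\Omega$ consist of $k\ge2$ blocks, so that $K=kd$, and let $S\subsetneq\Omega$ consist of $l<k$ of them.

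\begin{definition}[\cite{eldar}]
The block-coherence is $\mu_B=\max_{i\ne j}\rho(\D[i]^T\D[j])/d$. The sub-coherence $\nu$ is the largest absolute inner product of two distinct columns in one block. For a matrix with $d\times d$ blocks $\X[i,j]$, put $\rho_c(\X)=\max_j\sum_i\rho(\X[i,j])$.
\end{definition}

We have $\mu_B,\nu\le\mu$, and $\rho_c$ is submultiplicative by the triangle inequality. For $i\notin S$, let $W_i$ consist of $S$ and the indices that precede $i$ in its block. Redefine $\R_U$ and $\overline{\R}_0$ to have the entries $1/\|\Pj_{W_i}^\perp\D_i\|_2$. The block ERC of \cite{lu} is
\begin{equation}\label{eq:berc}
\rho_c\big((\D_U\R_U)^\dag(\overline{\Q}_0\overline{\R}_0)\big)<1.
\end{equation}
Put
\begin{align*}
g&=1-(d-1)\nu-(K-d)\mu,\\
h&=K\mu^2\big(1+(K-1)\mu\big),\qquad \T_B=g^2/(g^2-h).
\end{align*}
The threshold of \cite[Thm.~4]{lu} is obtained by solving for $K$ the cubic inequality
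\begin{equation}\label{eq:bcubic}
g^2(2K-d)\mu_B<(2-K\mu_B)(g^2-h).
\end{equation}
Its proof also uses $(K-1)\mu<1$ and the Gaussian estimate $\rho_c(\A)\le(k-\T_B)d\mu_B/2$. For $d=1$ the claim reduces to \cite[Thm.~2]{lu}, so an added hypothesis is again necessary.

\begin{theorem}\label{thm:block}
Suppose that $(K-1)\mu<1$ and \eqref{eq:bcubic} holds. Then \eqref{eq:berc} holds in every iteration provided that
\begin{equation}\label{eq:bweak}
\rho_c(\A)\le\max\Big\{\frac{(k-\T_B)d\mu_B}{2},\,\frac15\Big\}.
\end{equation}
For Gaussian $\D$, the event $\rho_c(\A)\le1/5$ has probability at least $1-25kK(K-1)/M$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:block}. The outline is that of \cite[App.~H]{lu}, with Lemma~\ref{lem:ls} and the normal equations in place of the series expansions.
\end{IEEEproof}

The selection step of BOLS can again be treated directly.

\begin{proposition}\label{prop:bols}
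Put $\xi=(d-1)\nu$. If $(1+\xi)(K\mu_B)^2<(1-\xi)\lambda^2$, then BOLS recovers every signal with support $\Omega$ in $k$ iterations.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:bols}.
\end{IEEEproof}

\begin{remark}
The hypotheses of Theorem~\ref{thm:block} give $K\mu_B<4/5$, by \eqref{eq:two} below. Let $\D$ be Gaussian with $k$ and $d$ fixed and $N=o(M^2)$. Then $\lambda\to1$ in probability by \eqref{eq:markov}. Also $\nu\to0$ in probability, since $\mathbb{E}\langle\D_i,\D_j\rangle^4\le3/M^2$ gives $\mathbb{E}\nu^4\le3Nd/M^2$. Hence, with probability tending to one, BOLS succeeds whenever $(K-1)\mu<1$ and \eqref{eq:bcubic} hold.
\end{remark}

\section{Conclusion}

The threshold $C(\mu)$ of \cite{lu} is not valid for all measurement matrices. It is valid in the setting that the original proof assumes, where it follows from the single condition $K\mu<\lambda$. The same condition gives the classical worst-case guarantee for OLS and, for Gaussian matrices, the larger threshold $(1-\eta)/\mu$. We have not revisited the noisy results of \cite{lu}.

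\appendices

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}
\begin{IEEEproof}
Put $n=|U|=K-|S|$ and $\theta=K\mu/\lambda<1$. A principal submatrix of $\Q_0^T\Q_0$ has least eigenvalue at least $\lambda$, so Lemma~\ref{lem:ls} applies with $\kappa=\lambda$ to every $W\subseteq\Omega$. Since $\mu^2/\lambda\le\mu/\lambda<1/K$, every $j\notin S$ satisfies
\begin{equation}\label{eq:denominator}
1\ge\|\Pj_S^\perp\D_j\|_2^2\ge1-\frac{|S|\mu^2}{\lambda}\ge\frac nK.
\end{equation}

(i) We have $(\D_U\R_U)^\dag=\R_U^{-1}\D_U^\dag$, and the diagonal entries of $\R_U^{-1}$ lie in $(0,1]$. Hence
\begin{equation}
E_S\le\max_{j\notin\Omega}\frac{\sqrt n\,\|\D_U^\dag\D_j\|_2}{\|\Pj_S^\perp\D_j\|_2}
\le\frac{n\mu/\lambda}{\sqrt{n/K}}\le\theta.
\end{equation}

(ii) The residual $\rr$ is a nonzero vector in the span of $\Q_0$ and is orthogonal to the columns of $\D_S$. So $m=\max_{i\in U}|\langle\D_i,\rr\rangle|$ is positive and $\|\Q_0^T\rr\|_2\le\sqrt n\,m$. For $j\notin\Omega$,
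\begin{equation}
|\langle\D_j,\rr\rangle|=|\langle\Q_0^\dag\D_j,\Q_0^T\rr\rangle|\le\frac{\sqrt{Kn}\,\mu m}{\lambda}.
\end{equation}
By \eqref{eq:denominator}, every wrong atom has score at most $\theta m<m$, while some correct atom has score at least $m$. The highest score therefore belongs to a correct atom. By induction, OLS reaches $S=\Omega$ after $K$ iterations, and least squares returns $\xx$ because $\lambda>0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
(a) We have $F(0)<0$. At $t_*=(2+\mu)/(3\mu)$, the first term of \eqref{eq:factored} vanishes and the second is positive. Hence $K<C(\mu)<t_*$, that is, $(3K-1)\mu<2$. If $K=1$, this reads $\mu<1=\lambda$. If $K\ge2$, it gives both
\begin{equation}
K\mu<1-\frac{(K-1)\mu}{2}\quad\text{and}\quad K\mu<\frac{2K}{3K-1}\le\frac45.
\end{equation}
By \eqref{eq:weak}, $K\mu<1-\rho(\A)\le\lambda$.

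(b) Independent uniform unit vectors satisfy $\mathbb{E}\langle\D_i,\D_j\rangle^2=1/M$. So $\mathbb{E}\|\A\|_F^2=K(K-1)/M$, and Markov's inequality gives
\begin{equation}\label{eq:markov}
{\rm P}\{\|\A\|_F\ge\eta\}\le\frac{K(K-1)}{\eta^2M}\qquad(\eta>0).
\end{equation}
Take $\eta=1/5$, use $\rho(\A)\le\|\A\|_F$, and apply (a).
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}
\begin{IEEEproof}
Let $M=2K-2$, and let the $N=M+1$ columns of $\D$ be the vertices of a regular simplex centered at the origin. Distinct columns have inner product $-\mu$, where $\mu=1/M$. Thus $(K-1)\mu=1/2$.

For $t<0$, every term of \eqref{eq:cubic} is negative. For $0\le t\le K$, we have
\begin{gather*}
1+\mu-t\mu\ge\tfrac12,\qquad (3t-1)\mu-2\le(3-K)\mu<0,\\
0\le t\mu(2-t\mu)\le1,\qquad 0\le1-\mu+t\mu\le\tfrac32.
\end{gather*}
So \eqref{eq:factored} gives $F(t)\le(3-K)\mu/4+3\mu/2=(9-K)\mu/4<0$. Every real root of $F$ therefore exceeds $K$.

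Let $\Omega$ be any $K$ indices and $\mathbf{1}$ the all-ones vector. Then $\Q_0^T\Q_0\mathbf{1}=\frac12\mathbf{1}$, and $\Q_0^T\D_j=-\mu\mathbf{1}$ for $j\notin\Omega$. Hence $\Q_0^\dag\D_j=-2\mu\mathbf{1}$ and $E_\emptyset=2K\mu=K/(K-1)$. For $\yy=\Q_0\mathbf{1}$, each correct atom has initial score $1/2$, and each wrong atom has initial score $K\mu>1/2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
\begin{IEEEproof}
Fix $\delta>0$. The event in \eqref{eq:uniform} implies $\|\A\|_F\ge1-\lambda\ge\eta$. If $K^2\le\delta M$, its probability is at most $\delta/\eta^2$ by \eqref{eq:markov}.

If $K^2>\delta M$, the event implies $\mu<1/K$, and so
\begin{equation}
\sqrt M\,|\langle\D_1,\D_j\rangle|\le\delta^{-1/2},\qquad j=2,\dots,N.
\end{equation}
Given $\D_1$, these $N-1\ge M$ events are independent, with a common probability $p_M$ depending only on $M$ and $\delta$. A coordinate of a uniform unit vector, multiplied by $\sqrt M$, converges in law to $\mathcal{N}(0,1)$. So $p_M$ has a limit below $1$, and $p_M^M\to0$.

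In both cases, the probability in \eqref{eq:uniform} is at most $\max\{\delta/\eta^2,p_M^M\}$. Let $M\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:block}}\label{app:block}
\begin{IEEEproof}
Since $(K-1)\mu<1$, we have $0<g\le1$ and $K\mu_B<2$. So \eqref{eq:bcubic} gives $g^2>h$, hence $\T_B\ge1$, and $\T_B(2K-d)\mu_B<2-K\mu_B$. Rearranging this inequality, and using $2K-d\ge3K/2$ for the second line, we get
\begin{equation}\label{eq:two}
\begin{aligned}
\T_BK\mu_B&<1-\frac{(k-\T_B)d\mu_B}{2},\\
\sqrt{\T_B}\,K\mu_B&<\frac{4\sqrt{\T_B}}{2+3\T_B}\le\frac45.
\end{aligned}
\end{equation}
With $a=\rho_c(\A)$, condition \eqref{eq:bweak} therefore yields $\sqrt{\T_B}\,K\mu_B<1-a$.

Each $W_i$ meets at most $k$ blocks, so Gershgorin's theorem allows $\kappa=g$ in Lemma~\ref{lem:ls}. This gives
\begin{equation}
\|\Pj_{W_i}\D_i\|_2^2\le\frac{K\mu^2}{g}\le\frac{h}{g^2}=1-\frac1{\T_B}.
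\end{equation}
The diagonal entries of $\R_U$ and $\overline{\R}_0$ thus lie in $[1,\sqrt{\T_B}]$.

The matrix $\X=\D_U^\dag\overline{\Q}_0$ satisfies the normal equations
\begin{equation}
\X=\D_U^T\overline{\Q}_0-(\D_U^T\D_U-\I)\X,
\end{equation}
so $\rho_c(\X)\le K\mu_B+a\rho_c(\X)$. The left-hand side of \eqref{eq:berc} is
\begin{equation}
\rho_c(\R_U^{-1}\X\overline{\R}_0)\le\frac{\sqrt{\T_B}\,K\mu_B}{1-a}<1.
\end{equation}
Finally, $a\le\sqrt k\,\|\A\|_F$ by Cauchy--Schwarz, and \eqref{eq:markov} gives the probability bound.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:bols}}\label{app:bols}
\begin{IEEEproof}
We follow Appendix~\ref{app:core}(ii). Suppose that $l<k$ correct blocks have been selected. Put $\theta=K\mu_B/\lambda$, so that $\theta^2<(1-\xi)/(1+\xi)$. Adding block $j$ lowers $\|\rr\|_2^2$ by $\bb_j^T\G_j^{-1}\bb_j$, where
\[
\bb_j=\D[j]^T\rr,\qquad \G_j=\D[j]^T\Pj_S^\perp\D[j].
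\]
The eigenvalues of $\D[j]^T\D[j]$ lie in $[1-\xi,1+\xi]$. Let $m>0$ be the largest value of $\|\bb_j\|_2$ over the remaining correct blocks. One of these blocks achieves a decrease of at least $m^2/(1+\xi)$.

Now let $j$ be a wrong block. If $W\subseteq\Omega$ consists of $w$ blocks, then $\rho(\D_W^T\D[j])^2\le w(d\mu_B)^2$. Taking $W=S$ and $W=\Omega$ gives, respectively,
\begin{align*}
\lambda_{\min}(\G_j)&\ge1-\xi-\frac{l(d\mu_B)^2}{\lambda}\ge(1-\xi)\frac{k-l}{k},\\
\|\bb_j\|_2^2&=\|(\Q_0^\dag\D[j])^T\Q_0^T\rr\|_2^2\le\theta^2m^2\,\frac{k-l}{k}.
\end{align*}
The decrease from block $j$ is thus at most $\theta^2m^2/(1-\xi)<m^2/(1+\xi)$. So BOLS picks a correct block, and induction on $l$ finishes the proof.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{donoho} D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
\bibitem{chen} S.~Chen, S.~A. Billings, and W.~Luo, ``Orthogonal least squares methods and their application to non-linear system identification,'' \emph{Int. J. Control}, vol.~50, no.~5, 1989.
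\bibitem{wangli} J.~Wang and P.~Li, ``Recovery of sparse signals using multiple orthogonal least squares,'' arXiv:1410.2505.
\bibitem{wen} J.~Wen, J.~Wang, and Q.~Zhang, ``Nearly optimal bounds for orthogonal least squares,'' arXiv:1611.07628.
\bibitem{tropp} J.~A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, 2004.
\bibitem{soussen} C.~Soussen, R.~Gribonval, J.~Idier, and C.~Herzet, ``Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares,'' arXiv:1111.0522.
\bibitem{herzet} C.~Herzet, C.~Soussen, J.~Idier, and R.~Gribonval, ``Coherence-based partial exact recovery condition for OMP/OLS,'' arXiv:1211.7283.
\bibitem{cai} T.~T. Cai, L.~Wang, and G.~Xu, ``Stable recovery of sparse signals and an oracle inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, 2010.
\bibitem{lu} L.~Lu, W.~Xu, Y.~Wang, Z.~Tian, Y.~Cui, and S.~Wang, ``Recovery conditions of sparse signals using orthogonal least squares-type algorithms,'' arXiv:2201.04914. Numbering refers to this version.
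\bibitem{joint} L.~Lu, Z.~Wang, and S.~Chen, ``Joint block-sparse recovery using simultaneous BOMP/BOLS,'' arXiv:2304.03600.
\bibitem{blind} L.~Lu \emph{et al.}, ``Compressive spectrum sensing using blind-block orthogonal least squares,'' arXiv:2211.07182.
\bibitem{gilbert} J.~A. Tropp and A.~C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~12, 2007.
\bibitem{hashemi} A.~Hashemi and H.~Vikalo, ``Sparse recovery via orthogonal least-squares under presence of noise,'' arXiv:1608.02554.
\bibitem{eldar} Y.~C. Eldar, P.~Kuppinger, and H.~B\"olcskei, ``Block-sparse signals: Uncertainty relations and efficient recovery,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~6, 2010.
\end{thebibliography}

\end{document}
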